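# ATTAINABLE VARIANCE FUNCTIONS AND THE LIMITS OF BETA-STACY PRIOR SPECIFICATION

Claude

*Autonomous unpublished manuscript*

> An explicit index $\kappa$ is attached to a proposed mean $G$ and variance $V$ for a random cumulative distribution function (cdf) on $[0,\infty)$. A prior with these moments exists if $\kappa\le1$ and does not exist if $\kappa>2$. For continuous $G$ neither constant can be improved. The condition $\kappa\le 1$ characterizes the variances of priors under which the masses of disjoint sets are nonpositively correlated. For the $k$th moment the factor 2 becomes $k$. Mixtures of $K$ neutral to the right processes, such as beta-Stacy processes, match an attainable mean and variance with a worst-case uniform error of exact order $1/K$.

*AMS subject classifications.* Primary 62C10; secondary 60G09, 60G57.

*Key words and phrases.* Bayesian nonparametrics, beta-Stacy process, exchangeability, moment problem, neutral to the right process, prior specification.

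## 1. Introduction

Write $\mathscr F$ for the set of cdfs on $[0,\infty)$ which vanish at 0. A prior on $\mathscr F$ is often chosen by stating a guess $G(t)=EF(t)$ and an uncertainty $V(t)=\operatorname{var}F(t)$. This paper asks which pairs $(G,V)$ belong to some prior.

The Dirichlet process [Ferguson (1973)] allows only $V=G(1-G)/(c+1)$. Walker and Muliere (1997, Section 2.1) used the beta-Stacy process with the aim of assigning both functions freely. Put $S=1-F$, $\mu(t)=-\log ES(t)$ and $\lambda(t)=-\log E[S(t)^2]$. They noted the necessary condition $\mu\le\lambda\le2\mu$, that is,

$$0\le V\le G(1-G),\tag{1}$$

and their construction works when

$$1<d\lambda/d\mu<2.\tag{2}$$

We shall see that neither condition describes the possible variances to within any constant factor.

Related work concerns the law of the larger of two observations, whose cdf is $E[F(t)^2]$. For a pair which is merely exchangeable, the possible laws are described by the diagonal sections of copulas [Fredricks and Nelsen (1997)]. A prior requires the pair to be conditionally independent and identically distributed (iid), a restriction surveyed by Mai (2020). The closest work known to us is that of Drnovšek, Kokol Bukovšek and Stopar (2026) on diagonal sections of Markov products of copulas. It includes bounds on such a section given its value at one point. We show that conditions involving a bounded number of time points cannot locate the possible variances within a constant factor either.

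Our main result does locate them. For a Borel set $A$, compare the net increase of $V$ over $A$ with the probability that two independent draws from $G$ satisfy $\Theta_1<\Theta_2$, $\Theta_1\in A$ and $\Theta_2\notin A$. Let $\kappa$ be the supremum of the ratio. Then, for every $G$,

$$\kappa\le1\quad\Longrightarrow\quad\text{a prior exists}\quad\Longrightarrow\quad\kappa\le2 .$$

For continuous $G$, both existence and nonexistence occur at every value of $\kappa$ in $(1,2]$. We do not determine the exact boundary within this range. We also prove the corresponding result for every higher moment, and find the rate at which finite mixtures of beta-Stacy processes approach the full class of specifications.

Section 2 introduces the index and relates it to neutral to the right priors. Priors with given moments are built on finitely many cells in Section 3, and Section 4 passes to continuous time and proves the main theorems. Mixtures are treated in Section 5. Throughout, one symbol denotes both a function of bounded variation and its signed measure.

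## 2. Definition of the index

Fix $G\in\mathscr F$. Given a random $F$, let $\Theta_1,\Theta_2,\dots$ be conditionally iid from $F$. For $H\in\mathscr F$, let $H^{(k)}$ denote the cdf $H(t)^k$.

**DEFINITION 1.** A function $V$ is *attainable* if some random $F\in\mathscr F$ has $EF(t)=G(t)$ and $\operatorname{var}F(t)=V(t)$ for all $t$. The prior is *negatively correlated* if $\operatorname{cov}(F(A),F(B))\le0$ for all disjoint Borel sets $A$ and $B$.

An attainable $V$ is the difference between the cdf of $\max(\Theta_1,\Theta_2)$ and $G^{(2)}$. From now on we therefore consider only right continuous $V$ of bounded variation with $V(0)=V(\infty)=0$. In particular $V(A^c)=-V(A)$.

**DEFINITION 2.** For a Borel set $A$, let

$$\Gamma(A)=(G\otimes G)\{(s,u):s<u,\ s\in A,\ u\notin A\}.$$

The *index* $\kappa(V)$ is the least $\rho\ge0$ such that $V(A)\le\rho\Gamma(A)$ for all $A$. It is infinite if there is no such $\rho$.

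Clearly $\kappa(\theta V)=\theta\kappa(V)$ for $\theta>0$. Considering two independent draws from $G$ gives

$$\Gamma(A)+\Gamma(A^c)=G(A)G(A^c),\qquad G^{(2)}(A)=G(A)^2+2\Gamma(A^c).\tag{3}$$

**LEMMA 1.** *If $EF=G$ and $M(t)=E[F(t)^k]$, then $M\in\mathscr F$ and*

$$M(A)\ge G(A)^k\quad\text{for all Borel sets }A.\tag{4}$$

*For $k=2$ and $M=G^{(2)}+V$, condition (4) is equivalent to $\kappa(V)\le2$.*

PROOF. Since $M$ is the law of $\max(\Theta_1,\dots,\Theta_k)$, we have $M(A)\ge E[F(A)^k]\ge G(A)^k$. For $k=2$, (3) turns (4) into $V(A^c)\le2\Gamma(A^c)$. □

A *kernel* is a symmetric measurable function $w:[0,\infty)^2\to[0,1]$. Define

$$V_w(t)=\iint_{s\le t<u}w(s,u)\,dG(s)\,dG(u).$$

The corresponding signed measure is

$$V_w(A)=\iint_{s<u}w(s,u)\{I_A(s)-I_A(u)\}\,dG(s)\,dG(u).\tag{5}$$

**LEMMA 2.** *$\kappa(V)\le1$ if and only if $V=V_w$ for some kernel $w$.*

PROOF. By (5), $V_w(A)\le\Gamma(A)$. Conversely, let $\kappa(V)\le1$. Then $|V(A)|\le G(A)$ by (3), so $dV/dG$ exists and is bounded. The map $w\mapsto dV_w/dG$ extends to a bounded linear map from $L^2(G\otimes G)$ to $L^2(G)$, so the image of the set of kernels is convex and weakly compact. For $f\in L^2(G)$,

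$$\int f\,dV=\int_{-\infty}^{\infty}V\{f>z\}\,dz\le\int_{-\infty}^{\infty}\Gamma\{f>z\}\,dz=\iint_{s<u}(f(s)-f(u))_+\,dG(s)\,dG(u).$$

The right side equals $\int f\,dV_w$ for the kernel given on $s<u$ by $w=I\{f(s)>f(u)\}$. Thus no $f$ separates $dV/dG$ from the image. □

Lemma 2 is a form of the score theorem for tournaments [Landau (1953), Moon (1963), Thörnblad (2016)], and inequalities of type (4) are those of Border (1991) for auctions. Our concern is how closely they govern the moments of a prior.

**REMARK 1.** The Dirichlet process has variance $V_w$ with $w=1/(c+1)$, and its index is $1/(c+1)$ when $G$ is nondegenerate. So $\kappa$ extends the usual scalar measure of prior uncertainty.

**REMARK 2.** There is no need to search over sets. Suppose that $v=dV/dG$ exists, let $\rho>0$, and put $r(t)=\{G(t-)+G(t)\}/2+v(t)/\rho$. By (3), $\kappa(V)\le\rho$ says that $\int_Ar\,dG\ge G(A)^2/2$ for all $A$. Since $G(A)^2/2=\max_{0\le z\le1}\{zG(A)-z^2/2\}$, this is equivalent to

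$$\int(z-r)_+\,dG\le z^2/2,\qquad0\le z\le1 .$$

### 2.1. Prior specifications

Let $F$ be neutral to the right [Doksum (1974)]. For $s<t$ we may write

$$S(t)=S(s)R,\qquad 0\le R\le1,\quad R\text{ independent of }S(s).\tag{6}$$

This is the only property of such processes used in our lower bounds. From $(ER)^2\le E[R^2]\le ER$ we get, wherever $G(t)<1$,

$$\mu(t)-\mu(s)\le\lambda(t)-\lambda(s)\le2\{\mu(t)-\mu(s)\}.$$

Hence no neutral to the right prior improves on (2), apart from boundary cases. In particular, $V/(1-G)^2$ must be nondecreasing, so that confidence about the median forces confidence about all earlier times.

**PROPOSITION 1.** *Let $G$ be continuous and let $V^\circ=G(\tfrac12-G)_+$. Then $\kappa(V^\circ)=1$, but no positive multiple of $V^\circ$ is attained by a finite mixture of neutral to the right processes.*

PROOF. Choose $t_*$ with $G(t_*)=1/2$. Then $V^\circ=V_w$ for $w=I\{s\le t_*,\,u\le t_*\}$, so $\kappa(V^\circ)\le1$. The set $A=(t,t_*]^c$, with $0<G(t)<1/2$, gives equality.

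Suppose a mixture with weights $\pi_j>0$ attains a positive multiple of $V^\circ$. Then $F(t_*)=1/2$ a.s. By the monotonicity just noted, each component is nonrandom on $[0,t_*]$. Therefore $F(t,t_*]\le G(t,t_*]/\min_j\pi_j$ a.s., and $\operatorname{var}F(t)=O(\{\frac12-G(t)\}^2)$ as $G(t)\uparrow\frac12$. This contradicts the form of $V^\circ$. □

## 3. Discrete time process

Let $\Delta$ be the set of probability vectors on $\{1,\dots,n\}$ and fix $p\in\Delta$. Write $y(L)=\sum_{j\in L}y_j$. Section 3.1 prescribes covariances and Section 3.2 prescribes a higher moment of the partial sums.

### 3.1. The construction

A *contest* between cells $i$ and $j$ replaces $(y_i,y_j)$ by $(y_i+y_j,0)$ with probability $y_i/(y_i+y_j)$, and by $(0,y_i+y_j)$ otherwise. It does nothing if both cells are empty. This move comes from the pivotal method of Deville and Tillé (1998).

**LEMMA 3.** *For any numbers $w_{ij}\in[0,1]$, $i<j$, there is a random $Y\in\Delta$ with $EY=p$ and $E[Y_iY_j]=(1-w_{ij})p_ip_j$ for all $i<j$.*

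PROOF. Start from $p$ and visit each pair $i<j$ once, in a fixed order. At the visit, hold a contest with probability $w_{ij}$, independently of the past.

A contest between $i$ and $j$ preserves the conditional mean of each coordinate and makes $y_iy_j$ zero. For any other pair $a<b$, it changes at most one factor of $y_ay_b$, so it preserves the conditional mean of that product. Thus the mean of each product is altered only at its own visit, where it is multiplied by $1-w_{ij}$. □

### 3.2. Higher moments

Fix an integer $k\ge2$. For $y\in\Delta$ define $P(y)\in\Delta$ by

$$P_j(y)=(y_1+\dots+y_j)^k-(y_1+\dots+y_{j-1})^k,$$

and put $P_L(y)=\sum_{j\in L}P_j(y)$. When $k>2$, the effects of different contests no longer separate. We use contests between a cell and a block, and control them by a potential, in the manner of pipage rounding [Ageev and Sviridenko (2004)].

**LEMMA 4.** *For each $b\in\mathbb R^n$ there is a random $Y\in\Delta$ with $EY=p$ such that, for all sets of the form $L=\{j:b_j\le z\}$,*

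$$EP_L(Y)\le\Big(1-\frac1k\Big)P_L(p)+\frac1k\,p(L)^k.\tag{7}$$

PROOF. Let $\Psi_L(y)=(1-1/k)P_L(y)+y(L)^k/k$, and call $j$ *occupied* if $y_j>0$. Start from $y=p$ and perform steps $i=n-1,\dots,1$. Before step $i$, the values $b_j$ will be nondecreasing along the occupied $j>i$.

At step $i$, let $D$ be the set of occupied $j>i$ with $b_j<b_i$. It is an initial segment of the occupied cells after $i$. If $y_i=0$ or $D$ is empty, do nothing. Otherwise put $h=y_i+y(D)$ and $x=y(D)/h$, and proceed as follows:

1. with probability $x$, empty cell $i$ and divide each $y_j$, $j\in D$, by $x$;
2. with probability $1-x$, empty the cells of $D$ and set $y_i=h$.

The step preserves the mean of $y$, and afterwards $b$ is nondecreasing along the occupied $j\ge i$. It does not change $P_j(y)$ for $j\notin D\cup\{i\}$. We claim that it does not increase the mean of $\Psi_L$.

If $i\in L$, then $D\subset L$, and neither $P_L(y)$ nor $y(L)$ changes.

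Suppose $i\notin L$. The occupied cells of $L$ after $i$ then form an initial segment of $D$. Put

$$a=y_1+\dots+y_{i-1},\qquad a'=y(L\cap\{1,\dots,i-1\})\le a,\qquad u=y(L\cap D)/x\le h,$$

and define

$$J(a,x)=x(a+u)^k+(1-x)a^k-(a+xu)^k=\sum_{l=2}^k\binom kl a^{k-l}u^l(x-x^l).$$

The expected change in $y(L)^k$ is $J(a',x)$. The expected change in $P_L(y)$ is

$$x\{(a+u)^k-a^k\}-\{(a+y_i+xu)^k-(a+y_i)^k\}.$$

By convexity, the second expression in braces is nondecreasing in $y_i$. Since $y_i=(1-x)h\ge(1-x)u$, the expected change in $P_L(y)$ is at most $-J(a,1-x)$.

For $2\le l\le k$,

$$x-x^l\le(k-1)x(1-x)\le(k-1)\{(1-x)-(1-x)^l\}.$$

Together with $a'\le a$, this gives $J(a',x)\le(k-1)J(a,1-x)$, which proves the claim.

Let $Y$ be the final vector. Then $b$ is nondecreasing along all its occupied cells, so $P_L(Y)=Y(L)^k=\Psi_L(Y)$. Hence $EP_L(Y)\le\Psi_L(p)$, which is (7). □

**LEMMA 5.** *Let $q\in\Delta$ satisfy $q(L)\ge p(L)^k$ for all $L$. There is a random $Y\in\Delta$ with $EY=p$ and $EP(Y)=(1-1/k)P(p)+q/k$.*

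PROOF. Call the target vector $\xi$. The set $\{EP(Y):EY=p\}$ is convex and compact. For $b\in\mathbb R^n$ and any $y\in\Delta$,

$$b\cdot y=\max b-\int_{\min b}^{\max b}y(\{j:b_j\le z\})\,dz .$$

The vector $Y$ of Lemma 4 has $EP_L(Y)\le\xi(L)$ on each of these level sets. Therefore $b\cdot EP(Y)\ge b\cdot\xi$, and no $b$ separates $\xi$ from the set. □

## 4. Continuous time process

We now refine the cells, obtain the main results, and show that their constants are best possible.

### 4.1. The construction

Let $\mathbb D_n=\{j2^{-n}:0\le j\le n2^n\}$ and $\mathbb D=\bigcup_n\mathbb D_n$. The points of $\mathbb D_n$ divide $(0,\infty)$ into left open cells $B_{n,j}$, the last being $(n,\infty)$.

**LEMMA 6.** *For each $n$, let $(Y_{n,j})_j$ be a random probability vector with $EY_{n,j}=G(B_{n,j})$. Let $F_n(t)$, $t\in\mathbb D_n$, be its partial sums. Along a subsequence, the finite-dimensional distributions on $\mathbb D$ converge to those of a random $F\in\mathscr F$ with mean $G$.*

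PROOF. Extend $F_n$ by zero to $\mathbb D$. Since $[0,1]^{\mathbb D}$ is compact and metrizable, a subsequence converges in law to some $X$. This limit is a.s. nondecreasing and has mean $G$ on $\mathbb D$.

Set $F(t)=\inf\{X(s):s\in\mathbb D,\ s>t\}$. This process is nondecreasing and right continuous, and $EF=G$ by right continuity of $G$. Hence $F(0)=0$ and $F(\infty)=1$ a.s. On $\mathbb D$ we have $F\ge X$ with equal means, so $F=X$ a.s. □

**PROPOSITION 2.** *For every kernel $w$ there is a random $F\in\mathscr F$ with mean $G$ such that, for disjoint Borel sets $A$ and $B$,*

$$\operatorname{cov}(F(A),F(B))=-\iint_{A\times B}w\,dG\,dG.\tag{8}$$

*Its variance function is $V_w$.*

PROOF. Apply Lemma 3, taking $w_{ij}$ to be the $G\otimes G$ average of $w$ over $B_{n,i}\times B_{n,j}$, or zero if this set is null. Then apply Lemma 6. The law of $(\Theta_1,\Theta_2)$ agrees with $(1-w)\,dG\,dG$ on products of disjoint left open intervals with endpoints in $\mathbb D$. The two measures therefore agree off the diagonal, which gives (8). Finally, $\operatorname{var}F(t)=-\operatorname{cov}(F(t),S(t))=V_w(t)$. □

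Second moments are also modified pair by pair in the Fleming–Viot process with type-dependent resampling [see Cuchiero, Larsson and Svaluto-Ferro (2019)]. The construction above is an elementary counterpart which needs only measurability of $w$.

**THEOREM 1.** *Let $G\in\mathscr F$.*

(i) *If $V$ is attainable, then $\kappa(V)\le2$.*

(ii) *$V$ is attained by a negatively correlated prior if and only if $\kappa(V)\le1$.*

(iii) *If $G$ is continuous and $1<\rho\le2$, there are an attainable function and an unattainable function which both have index $\rho$ and satisfy (1).*

PROOF. Part (i) is Lemma 1. Sufficiency in (ii) follows from Lemma 2 and Proposition 2.

For necessity in (ii), let $Q$ be the law of $(\Theta_1,\Theta_2)$ under a negatively correlated prior. Then $Q\le G\otimes G$ on every rectangle in $\{s<u\}$, and hence on every Borel subset of that region. So $G\otimes G-Q$ has a density $w$ there with respect to $G\otimes G$, and $0\le w\le1$. It follows that $V=V_w$, and Lemma 2 applies.

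For (iii), let $G(t_*)=1/2$. Take $F$ to be $G$ conditioned on $[0,t_*]$ or on $(t_*,\infty)$, each with probability $1/2$. Its variance is $V^\ast=\min(G,1-G)^2$. For $A_\varepsilon=\{t:\frac12<G(t)\le\frac12+\varepsilon\}$,

$$V^\ast(A_\varepsilon^c)=\varepsilon-\varepsilon^2,\qquad\Gamma(A_\varepsilon^c)=\varepsilon/2 .$$

Letting $\varepsilon\downarrow0$ and using (i) gives $\kappa(V^\ast)=2$. Mixing this prior with the point mass at $G$ attains $(\rho/2)V^\ast$, which has index $\rho$.

The function $\rho V^\circ$, with $V^\circ$ as in Proposition 1, also has index $\rho$ and satisfies (1). A prior attaining it would have $F(t_*)=1/2$ a.s. For $t\le t_*$ we would then have $F(t)^2\le F(t)/2$, and so $\operatorname{var}F(t)\le V^\circ(t)$. This is impossible for $\rho>1$. □

**COROLLARY 1.** *If $V$ is attainable, then $V/2$ is attained by a negatively correlated prior. For continuous $G$, the fraction $1/2$ cannot be increased.*

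PROOF. Combine (i) and (ii), and recall that $\kappa(V^\ast)=2$. □

Thus positive correlations can at most double the available variance. By Proposition 1, finite mixtures of beta-Stacy processes guarantee no positive fraction. For two natural shapes the theorem gives an exact answer, namely that the pointwise bounds suffice.

**COROLLARY 2.** *Let $0\le h(x)\le x(1-x)$ on $[0,1]$. If $h$ is concave, or if $h(x)+x^2$ is convex, then $V=h(G)$ is attainable.*

PROOF. By composing with $G$, it is enough to treat the uniform mean on $[0,1]$. Write $|A|$ for Lebesgue measure.

Let $h$ be concave, so that $|h'|\le1$. By approximation, it suffices to prove $\int_Ah'\le\Gamma(A)$ when $A$ is a finite union of intervals. Let $\sigma$ be the derivative of the least concave majorant of $x\mapsto|A\cap[0,x]|$. It takes decreasing values $\sigma_i$ on successive intervals of lengths $\ell_i$, and $A$ fills a fraction $\sigma_i$ of the $i$th interval. Then

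$$\int_Ah'\le\int_0^1\sigma h'\le\int_0^1\sigma(x)(1-2x)\,dx=\sum_{i<j}\ell_i\ell_j(\sigma_i-\sigma_j)\le\sum_{i<j}\ell_i\ell_j\sigma_i(1-\sigma_j)\le\Gamma(A).$$

The first two inequalities follow on integrating by parts. The first uses that $h'$ is nonincreasing, and the second that $\sigma$ is nonincreasing and $h(x)\le x(1-x)$. Thus $\kappa(h)\le1$.

In the other case $x(1-x)-h(x)$ is concave. It therefore equals some $V_w$, and $h=V_{1-w}$. □

The second case is closely related to the description of extreme points of majorization sets by Kleiner, Moldovanu and Strack (2021).

**REMARK 3.** We do not claim that the priors of Proposition 2 are conjugate. However, suppose $w\ge1/(c+1)$ for some $c>0$. Draw $H$ using the kernel $1-(1+1/c)(1-w)$, and then draw $F$ from the Dirichlet process with mean $H$ and precision $c$. Since $E[F(A)F(B)\mid H]=cH(A)H(B)/(c+1)$ for disjoint sets, (8) still holds. This prior is a mixture of Dirichlet processes [Antoniak (1974)], so its posterior under right censoring is a mixture of beta-Stacy processes.

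### 4.2. Higher moments

Call $M$ a *$k$th moment function* if $M(t)=E[F(t)^k]$ for some random $F$ with mean $G$. Equivalently, $M$ is the law of the largest of $k$ terms of an infinite exchangeable sequence with marginal $G$.

**THEOREM 2.** *Let $G,M\in\mathscr F$ and let $k\ge2$ be an integer.*

(i) *Every $k$th moment function satisfies (4).*

(ii) *If $M$ satisfies (4), then $G^{(k)}+(M-G^{(k)})/k$ is a $k$th moment function.*

(iii) *Let $G$ be continuous. Then $1/k$ in (ii) cannot be replaced by a larger constant. Also, there is a $k$th moment function $M$ such that $G^{(k)}+\rho(M-G^{(k)})$ violates (4) for every $\rho>1$.*

PROOF. Part (i) is Lemma 1. For (ii), apply Lemma 5 with $p_j=G(B_{n,j})$ and $q_j=M(B_{n,j})$, and then Lemma 6. The required identity holds on $\mathbb D$, and hence everywhere by right continuity.

For (iii), the cdf $M=1-(1-G)^k$ is the law of the smallest of $k$ independent draws from $G$, so it satisfies (4). If $G^{(k)}+\theta(M-G^{(k)})$ is a $k$th moment function, it is at most $G$. Dividing by $G(t)$ and letting $G(t)\downarrow0$ gives $\theta k\le1$.

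For the last assertion, take the two-point prior and the sets $A_\varepsilon$ from the proof of Theorem 1. Then $M(A_\varepsilon)=(2\varepsilon)^k/2$, whereas $G^{(k)}(A_\varepsilon)\ge k2^{1-k}\varepsilon$. If $\rho>1$ and $\varepsilon$ is small, $G^{(k)}+\rho(M-G^{(k)})$ gives negative mass to $A_\varepsilon$. □

### 4.3. Conditions at finitely many times

The index involves sets with arbitrarily many component intervals. The next result shows that a global condition of this kind is unavoidable. The case $m=1$ concerns (1).

**PROPOSITION 3.** *Let $G$ be uniform on $[0,1]$. For every integer $m\ge1$ and every $\theta>0$ there is a $V$ such that $\theta V$ is unattainable, although at any $m$ time points $V$ agrees with some attainable function.*

PROOF. Take $0<\ell<\min(1/4,\theta/32)$, and put $B=[\frac12,\frac12+\ell]$ and $\eta=\ell/64$. Let $W$ vanish outside $B$ and consist on $B$ of $N$ equal triangular teeth with slopes $\pm1/16$, so that $0\le W\le1/N$. Choose $N\ge16(m+1)/\eta$ and set

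$$V=\eta G(1-G)+W.$$

Let $A$ be the union of $(\frac12+\ell,1]$ and the half of $B$ on which $W$ increases. Then $V(A)\ge\ell/32-\eta=\ell/64$ and $\Gamma(A)\le\ell^2/4$. Hence $\kappa(\theta V)\ge\theta/(16\ell)>2$.

Given $m$ time points, let $\widetilde W$ vanish outside $B$ and interpolate $W$ linearly between the endpoints of $B$ and those of the points which lie in $B$. Its slopes are at most $1/16$ in absolute value, and its total variation is at most $(m+1)/N\le\eta/16$. The function $\eta G(1-G)+\widetilde W$ agrees with $V$ at the given points. By (5) with $w=1$, its index is at most 1 provided that, for all Borel $A\subset[0,1]$,

$$\widetilde W(A)\le(1-\eta)\Gamma(A)+\eta\Gamma(A^c).\tag{9}$$

If $G(A)\le1/8$, then $\Gamma(A)\ge G(A\cap B)/8$ and $\widetilde W(A)\le G(A\cap B)/16$. If $G(A^c)\le1/8$, then $\Gamma(A)\ge G(A^c\cap B)/8$ and $\widetilde W(A)=-\widetilde W(A^c)\le G(A^c\cap B)/16$. In the remaining case the right side of (9) is at least $\eta G(A)G(A^c)\ge\eta/16$, by (3). Since $\eta<1/2$, (9) holds in all three cases, and Theorem 1 completes the proof. □

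### 4.4. Numerical example

Take $G(t)=1-e^{-0.1t}$, the prior guess in the example of Walker and Muliere. Suppose the standard deviations of $F$ at the three quartiles $t_1<t_2<t_3$ are to be $0.15$, $0.05$ and $0.15$. Then $V/(1-G)^2$ falls from $0.04$ at $t_1$ to $0.01$ at $t_2$, so no neutral to the right prior fits. The values are met by the kernel equal to $0.34$ for two times on the same side of the median and $0.01$ otherwise. Remark 3 applies with $c=99$.

If the first standard deviation is raised to $0.40$, condition (1) still holds. But $A=(t_1,t_2]^c$ gives $V(A)/\Gamma(A)=16(0.16-0.0025)=2.52$, so no prior fits.

## 5. Mixtures of neutral to the right processes

Finite mixtures of beta-Stacy processes remain conjugate under right censoring, so it is natural to ask how many components a specification needs. Approximation of priors by mixtures of Dirichlet processes goes back to Dalal and Hall (1980). In the worst case, general neutral to the right components give no better rate than Dirichlet components.

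**THEOREM 3.** (i) *For every $G\in\mathscr F$, every attainable $V$ and every $K\ge1$, some mixture of $K$ Dirichlet processes has mean $G$ and a variance $\widetilde V$ with $\sup_t|\widetilde V(t)-V(t)|\le1/(4K)$.*

(ii) *There are a continuous $G$ and a continuous attainable $V$ such that, for every $K$, the mean $\widetilde G$ and variance $\widetilde V$ of any mixture of $K$ neutral to the right processes satisfy*

$$\max\Big\{\sup_t|\widetilde G(t)-G(t)|,\ \sup_t|\widetilde V(t)-V(t)|\Big\}\ge\frac1{30000\,K}.\tag{10}$$

PROOF. (i) Let $F$ attain $V$, let $q_t$ be the quantile function of $F(t)$, and put

$$H_j(t)=K\int_{(j-1)/K}^{j/K}q_t(x)\,dx,\qquad j=1,\dots,K.$$

These functions are nondecreasing, take values in $[0,1]$ and have average $G$. Hence they belong to $\mathscr F$.

Let $J$ be uniform on $\{1,\dots,K\}$, and let $d_j$ be the oscillation of $q_t$ on the $j$th interval. Since $\sum_jd_j\le1$,

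$$0\le V(t)-\operatorname{var}H_J(t)\le\frac1K\sum_j\frac{d_j^2}4\le\frac1{4K}.$$

Replace each $H_j$ by a Dirichlet process with mean $H_j$ and precision $K$. This adds $E[H_J(t)\{1-H_J(t)\}]/(K+1)$ to the variance. The added term also lies in $[0,1/(4K)]$, which proves (i).

(ii) Let $g(t)=2+t$ and let $\tau$ be uniform on $(0,1)$. Let $F_0$ put mass $1/g(\tau)$ at $\tau$ and spread the remainder uniformly over $(1,2]$. Its mean $G$ and variance $V$ are continuous, and $G$ has density $1/g\ge1/3$ on $[0,1]$.

All integrals below are over $[0,1]$ or its square. For $H\in\mathscr F$ define

$$\Lambda(H)=1-2\int g\,dH+\int g^2\,dH^{(2)}.$$

Since $\int g^2\,dH^{(2)}=\iint g(s\vee t)^2\,dH(s)\,dH(t)$,

$$\begin{aligned}\Lambda(H)&=\Big(1-\int g\,dH\Big)^2+\iint g(s\vee t)\,|s-t|\,dH(s)\,dH(t)\\&\ge\Big(1-\int g\,dH\Big)^2+4\int H(x)\,H(x,1]\,dx.\end{aligned}\tag{11}$$

The first line shows that $\Lambda(F_0)=0$ a.s. Integration by parts gives another expression,

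$$\Lambda(H)=1-6H(1)+2\int H(x)\,dx+9H(1)^2-2\int g(x)H(x)^2\,dx.$$

So the expectation of $\Lambda$ depends only on the mean and variance functions.

Let $\widetilde F$ be the mixture and let $\varepsilon$ be the left side of (10). The second moment functions of $\widetilde F$ and $F_0$ differ by at most $3\varepsilon$. Therefore

$$E\Lambda(\widetilde F)\le8\varepsilon+14\cdot3\varepsilon=50\varepsilon.\tag{12}$$

We next show that, for any neutral to the right $F$ with mean $H$, there is a $z\in[0,1]$ with

$$E\Lambda(F)\ge\frac1{48}\int|t-z|\,dH(t).\tag{13}$$

If $H(1)<1/6$, then (11) and Jensen's inequality give $E\Lambda(F)\ge1/4$, and any $z$ will do.

Suppose $H(1)\ge1/6$. By (6), $F(x,1]=S(x)(1-R)$ with $R$ independent of $F(x)$, and $E(1-R)\ge H(x,1]$. Hence

$$E\{F(x)\,F(x,1]\}\ge E\{F(x)S(x)\}\,H(x,1].$$

Let $C$ be the event $F(1)>3/4$. On $C$ the square in (11) is at least $1/4$. Off $C$ we have $S(x)\ge1/4$ for $x\le1$. Since $H(x)\le\Pr(C)+E\{F(x)I_{C^c}\}$,

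$$E\Lambda(F)\ge\frac14\Pr(C)+\int E\{F(x)I_{C^c}\}\,H(x,1]\,dx\ge\frac14\int H(x)\,H(x,1]\,dx.$$

The larger of $H(x)$ and $H(x,1]$ is at least $1/12$. The integral of the smaller equals $\int|t-z|\,dH(t)$, where $z$ is a median of $H$ restricted to $[0,1]$. This proves (13).

Apply (13) to each component, obtaining $z_1,\dots,z_K$, and put $\delta(t)=\min_j|t-z_j|$. Averaging over the components gives $E\Lambda(\widetilde F)\ge\frac1{48}\int\delta\,d\widetilde G$. The set $\{\delta\le y\}$ has length at most $2Ky$, so $\int\delta(t)\,dt\ge1/(4K)$. Since $0\le\delta\le1$ and $|\delta'|\le1$, integration by parts yields

$$\int\delta\,d\widetilde G\ge\int\delta\,dG-2\varepsilon\ge\frac1{12K}-2\varepsilon.$$

With (12) this gives $2402\,\varepsilon\ge1/(12K)$, and (10) follows. □
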